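\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\RH}{\mathcal{RH}_{\infty}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Retrofit Control with Partially Known Linear Environments:
A Factorization Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retrofit controller is an add-on controller that keeps a network stable
whenever the network was stable without it. For a completely unknown
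environment, such controllers are known to be characterized by one linear
constraint on the Youla parameter. This paper gives an exact
characterization for partially known environments. The systems are
finite-dimensional, linear and time-invariant, and the prior knowledge
consists of a linear fractional structure with open, convex,
frequency-wise bounds on stable dynamic parameters. We prove that a
nominally stabilizing controller is a retrofit controller if and only if
each irreducible factor of the new characteristic determinant either
divides the old determinant or has no zero within the bounds. The known
characterization is a special case. For a stable subsystem and stable
environments of gain below $\gamma$, the controller has exactly two
options: it leaves the interaction transfer matrix unchanged, or it makes
the gain of that matrix at most $1/\gamma$. Environments of order four
already force this alternative. We also obtain explicit conditions for
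stable strictly passive environments, for stable reciprocal environments,
and for networks of stable subsystems with a known graph.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{odularity} lets the parts of a large system be upgraded
by people who do not know the whole. In feedback networks it is hard to
achieve, because a local controller that improves its own subsystem can
destabilize a loop passing through the others. A theory of modular design
must therefore say which local changes are safe. The answer should depend
on what the designer knows about the rest of the network, which is called
the environment.

Retrofit control \cite{ishizaki2018} treats the case where the designer
knows only that the network is currently stable. For a stable subsystem
$G$, Ishizaki, Sasahara, Inoue, Kawaguchi and Imura
\cite[Theorem~1]{source} proved that a controller preserves stability for
all such environments if and only if its Youla parameter $Q$ is stable and
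\begin{equation}\label{eq:old}
G_{wu}QG_{yv}=0 .
\end{equation}
Equivalently, the controller leaves the transfer matrix between the
interaction signals $v$ and $w$ unchanged. Sasahara, Ishizaki and Imura
\cite[Theorem~1]{sasahara} gave the corresponding result for unstable
subsystems; see also \cite[Appendix~C]{source}. The constraint is severe.
When $G_{wu}$ and $G_{yv}$ are nonzero scalars, it leaves only the zero
controller.

Designers usually know more. The environment may have bounded gain, be
passive or reciprocal, or follow a known graph. In \cite{ishizaki2019}, an
approximate environment model is used to improve performance, but
stability is still required for all environments, so the set of retrofit
controllers does not change. Relaxing \eqref{eq:old} in a robust control
setting is mentioned as an open direction in \cite[Section~VI]{source}.

Robust control uses such knowledge in a different way. The small-gain and
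small-$\mu$ theorems \cite{zhou,packard,tits} and the converse theorems
for passivity and integral quadratic constraints
\cite{colgate,khongvds,khongkao} characterize stability for \emph{every}
member of a class. They do not use the fact that the network is already
stable. Their necessity proofs also do not apply here, because the
destabilizing environment they construct may destabilize the original
network as well.

This paper determines what can be done with both kinds of information
together. The contributions are the following.
\begin{enumerate}
\item Theorem~\ref{thm:main} characterizes all linear time-invariant
retrofit controllers for any class of environments given by a linear
fractional structure and open frequency-wise bounds on stable dynamic
parameters. The bounds must satisfy a connectedness condition, for which
convexity suffices. The subsystem may be unstable. The characterizations
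\cite[Theorem~1]{source} and \cite[Theorem~1]{sasahara} are special cases.
\item For one full uncertainty block, we show that there is nothing
between invariance and ordinary robust stability. For a symmetric block,
transposition is the only further option (Theorem~\ref{thm:block}). For a
stable subsystem and stable environments of gain below $\gamma$,
\eqref{eq:old} is replaced by
\[
G_{wu}QG_{yv}=0\ \ \text{or}\ \
\|G_{wv}+G_{wu}QG_{yv}\|_\infty\le \tfrac1\gamma .
\]
\item For a stable subsystem, this alternative is already forced by
environments of order at most four. Likewise, \eqref{eq:old} is forced by
possibly unstable environments of order at most two. Neither bound depends
on the subsystem or the controller (Proposition~\ref{prop:order}).
\item For stable subsystems on any known directed graph, with or without
gain bounds on the links, we characterize all safe tuples of
subcontrollers through the cycles of the graph (Theorem~\ref{thm:net}).
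The case of the complete graph with self-loops and no bounds is
\cite[Theorem~3]{source}.
\end{enumerate}

Several ingredients are classical. Concentrating a perturbation near one
frequency is familiar from converse robustness theorems; see, e.g.,
\cite{tits}. The irreducibility of generic determinants with a prescribed
pattern goes back to Frobenius \cite{schneider}. Cycle products and
transposition appear in the study of diagonal similarity and principal
minors \cite{engel,loewy}. The spectral radius test for uncertain links is
taken from Karow, Hinrichsen and Pritchard \cite{karow}. The step that
connects these ideas to retrofit control is a construction that steers the
frequency response of the environment to a destabilizing value while the
original network remains stable throughout.

Section~\ref{sec:pre} sets up the problem. Sections~\ref{sec:single}
and~\ref{sec:multi} treat one designer and several designers,
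respectively. Section~\ref{sec:ex} gives examples, and
Section~\ref{sec:con} discusses limitations. The longer proofs are in the
appendices.

\vspace{2mm}
\noindent\textbf{Notation}~
Systems are real rational and proper unless stated otherwise. The stable
ones form $\RH$, and the order of a system is its McMillan degree. We
write $\Rb=\R\cup\{\infty\}$ for the compactified frequency axis and
$\R(s)$ for the field of real rational functions. A scalar in $\RH$ is a
\emph{unit} if it has no zero in the closed right half-plane or at
infinity. For a matrix, $\|\cdot\|$ is the spectral norm, $\rho(\cdot)$ is
the spectral radius, and $(\cdot)^*$ is the conjugate transpose. An
interconnection is \emph{internally stable} if it is well-posed and its
state matrix is Hurwitz when each block has a stabilizable and detectable
realization.

\section{Preliminaries}\label{sec:pre}

\subsection{Motivating Example}

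Consider the subsystem
\begin{equation}\label{eq:ex}
\dot x=-x+v+u+d,\qquad w=y=x,
\end{equation}
with a disturbance $d$, an environment $v=\Gb w$, and the damping
controller $u=-\kappa y$. Every $\kappa>0$ violates \eqref{eq:old}, and
the risk is real. The stable environment
\begin{equation}\label{eq:exenv}
\Gb(s)=\frac{9(s+1)(2s+11)}{(s+10)^2},\qquad \|\Gb\|_\infty=18,
\end{equation}
gives the characteristic polynomial $(s+1)^3+\kappa(s+10)^2$. This is
Hurwitz for $\kappa=0$. For $\kappa=1$ it equals $s^3+4s^2+23s+101$, which
is not Hurwitz.

Now suppose that the designer knows that $\Gb$ is stable with
$\|\Gb\|_\infty<\gamma$, where $\gamma>1$. The small-gain theorem
certifies every $\kappa\ge\gamma-1$. Neither that theorem nor
\eqref{eq:old} decides whether a gain $0<\kappa<\gamma-1$ is safe for
those environments in this class with which the network currently works.

\subsection{Problem Formulation}

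\subsubsection{System Description}
Disturbance and evaluation ports play no role in stability, so we write
the subsystem and the controller as
\[
\begin{bmatrix}w\\y\end{bmatrix}
=\underbrace{\begin{bmatrix}G_{wv}&G_{wu}\\G_{yv}&G_{yu}\end{bmatrix}}_{G}
\begin{bmatrix}v\\u\end{bmatrix},\qquad u=Ky .
\]
The loop of $G$ and its environment, without $K$, is the \emph{preexisting
system}. The environment consists of a known system $H$ and an unknown
block:
\begin{equation}\label{eq:env}
\begin{bmatrix}v\\b\end{bmatrix}=H\begin{bmatrix}w\\a\end{bmatrix},
\quad a=\Delta(\theta)b,\quad
\Delta(\theta)=\sum_{l=1}^m\theta_lE_l .
\end{equation}
The real matrices $E_l$ are known. The parameter $\theta$ ranges over
\begin{equation}\label{eq:Theta}
\Theta=\{\theta\in\RH^m:\ \theta(j\omega)\in\Omega_\omega
\text{ for all }\omega\in\Rb\},
\end{equation}
where the sets $\Omega_\omega\subseteq\C^m$ are known and may be
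unbounded. We put $\Omega=\{(\omega,z):z\in\Omega_\omega\}$.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(a)] $\Omega$ is open in $\Rb\times\C^m$. Each $\Omega_\omega$
contains $0$, and $\Omega_{-\omega}$ is its complex conjugate.
\item[(b)] Each $\Omega_\omega$ is connected, and $\Theta$ is connected in
the $\mathcal H_\infty$-norm.
\item[(c)] The preexisting system is internally stable for $\theta=0$.
\end{itemize}
\end{assumption}

Item (b) holds if every $\Omega_\omega$ is convex, or merely star-shaped
about $0$. Item (c) places the origin at an environment that stabilizes
$G$. Any such member of the class can be absorbed into $H$ for this
purpose, and it need not be the true environment. Neither $G$ nor the
environment is required to be stable.

The simplest choice of $H$ is $v=a$, $b=w$, for which
$\Gb=\Delta(\theta)$. The matrices $E_l$ then express sparsity, symmetry
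or repeated components. The sets $\Omega_\omega$ express gain, passivity
or sector bounds, which may vary with frequency.

\subsubsection{Design Problem}
We address the following question.

\begin{problem}
Find all $K$ such that the entire feedback system is internally stable for
every $\theta\in\Theta$ for which the preexisting system is internally
stable.
\end{problem}

\section{Analysis for a Single Designer}\label{sec:single}

\subsection{Retrofit Control for a Class of Environments}

\begin{definition}
An environment is \emph{admissible} if the preexisting system is
internally stable. A controller $K$ is a \emph{retrofit controller for a
class} of environments if the entire feedback system is internally stable
for every admissible member of the class.
\end{definition}

For the class of all environments, this is \cite[Definition~1]{source}. We
identify $\Theta$ with the class it describes, and an admissible $\theta$
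is always understood to lie in $\Theta$.

Let $P:(a,u)\mapsto(b,y)$ be the interconnection of $G$ and $H$. It is
internally stable by Assumption~\ref{ass}(c). Hence $K$ gives internal
stability for $\theta=0$ if and only if its Youla parameter
\[
Q=K(I-P_{yu}K)^{-1}
\]
exists and belongs to $\RH$. In that case, the unknown block sees the
stable system
\[
M=P_{ba}+P_{bu}QP_{ya}
\]
in place of $P_{ba}$. The old and new \emph{characteristic determinants}
are
\begin{equation}\label{eq:pq}
\begin{split}
p(s,z)&=\det\bigl(I-\Delta(z)P_{ba}(s)\bigr),\\
q(s,z)&=\det\bigl(I-\Delta(z)M(s)\bigr).
\end{split}
\end{equation}
They are polynomials in $z=(z_1,\dots,z_m)$ with coefficients in $\RH$ and
constant term $1$. By the determinant test for a loop of two stable
systems \cite[Chapter~5]{zhou}, $\theta\in\Theta$ is admissible if and
only if $p(s,\theta(s))$ is a unit. Likewise, the entire system is
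internally stable if and only if $q(s,\theta(s))$ is a unit.

\subsection{Characterization of All Retrofit Controllers}

We factor $p$ and $q$ in the polynomial ring $\R(s)[z]$. Every factor is
normalized to have constant term $1$.

\begin{lemma}\label{lem:gauss}
Every factor of $p$ or $q$ has its coefficients in $\RH$.
\end{lemma}

\begin{IEEEproof}
The scalar ring $\RH$ is a principal ideal domain with fraction field
$\R(s)$ \cite{vidyasagar}. If $q=fg$, Gauss's lemma gives a nonzero
$c\in\R(s)$ such that $cf$ and $c^{-1}g$ lie in $\RH[z]$. Their constant
terms are $c$ and $c^{-1}$. Thus $c$ is a unit, and $f,g\in\RH[z]$. The
same argument applies to $p$.
\end{IEEEproof}

We say that a polynomial $f\in\RH[z]$ is \emph{zero-free} if
$f(j\omega,z)\ne0$ for all $(\omega,z)\in\Omega$. Our main result is the
following.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following are equivalent.
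\begin{itemize}
\item[(i)] $K$ is a retrofit controller for $\Theta$.
\item[(ii)] $Q\in\RH$, and every $(\omega,z)\in\Omega$ with
$q(j\omega,z)=0$ also satisfies $p(j\omega,z)=0$.
\item[(iii)] $Q\in\RH$, and every irreducible factor of $q$ divides $p$ or
is zero-free.
\end{itemize}
If $Q\in\RH$ and these conditions fail, then there is a strictly proper
admissible $\theta$ for which the entire system has a pole with positive
real part.
\end{theorem}

The proof is in Appendix~\ref{app:main}, and its idea is as follows. A
factor shared with $p$ is harmless because the preexisting system is
stable. A zero-free factor is harmless for every member of the class. Any
other factor vanishes at some $(\omega_0,z)\in\Omega$ at which $p$ does
not. The zeros of $p(j\omega_0,\cdot)$ have real codimension two, so they
do not separate $z$ from the origin. We move $\theta(j\omega_0)$ toward
$z$, around these zeros, by adding lightly damped resonators one at a
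time. Each addition keeps the environment admissible, and the last one
destabilizes the loop that contains $K$.

If $p$ is zero-free, (ii) says that $q$ is zero-free, which is the usual
zero-exclusion test of robust control. If instead
$\Omega_\omega=\C^m$ for all $\omega$, no irreducible factor is zero-free,
and (iii) says that $q$ divides a power of $p$. Theorem~\ref{thm:main}
shows that these two mechanisms, applied factor by factor, account for all
retrofit controllers.

\subsection{Tractable Classes of Environments}

We call the unknown block \emph{full} if $z$ lists all entries of
$Z=\Delta(z)$. We call it \emph{symmetric} if $Z=Z^\T$ and $z$ lists the
entries on and above the diagonal. Symmetric blocks describe reciprocal
environments.

\begin{lemma}\label{lem:block}
Let $Z$ be full or symmetric, and put $f_S=\det(I-ZS)$ for a matrix $S$
over $\R(s)$. Then $f_S$ is $1$ or irreducible. In the full case,
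$f_{S'}=f_S$ if and only if $S'=S$. In the symmetric case, $f_{S'}=f_S$ if
and only if $S'\in\{S,S^\T\}$.
\end{lemma}

\begin{IEEEproof}
Replace $Z$ by $Z+t\xi\eta^\T$, where $t,\xi,\eta$ are new indeterminates
and $\eta=\xi$ in the symmetric case. The update has rank one, so $f_S$
has degree at most one in $t$. For any nonconstant polynomial $g(z)$, the
coefficient of $t$ is
$\sum(\partial g/\partial z_{ik})\xi_i\eta_k\ne0$. A product of two
nonconstant polynomials therefore has degree at least two in $t$, and it
cannot equal $f_S$.

The linear part of $f_S$ is $-\tr(ZS)$, which determines $S$ in the full
case. In the symmetric case it determines the symmetric part $S_+$. Let
$S_-=S-S_+$, and put $Z=t_1\xi\xi^\T+t_2\eta\eta^\T$ with $\xi,\eta$ now
independent. The coefficient of $t_1t_2$ in $f_S$ is
\[
(\xi^\T S_+\xi)(\eta^\T S_+\eta)-(\xi^\T S_+\eta)^2+(\xi^\T S_-\eta)^2 .
\]
So $f_S$ determines the square of the polynomial $\xi^\T S_-\eta$, and
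hence determines $S_-$ up to sign. Conversely, $f_{S^\T}=f_S$ by
transposition.
\end{IEEEproof}

\begin{theorem}\label{thm:block}
Suppose that Assumption~\ref{ass} holds. For a full block, $K$ is a
retrofit controller for $\Theta$ if and only if $Q\in\RH$ and
\[
P_{bu}QP_{ya}=0\quad\text{or}\quad q\text{ is zero-free}.
\]
For a symmetric block, the same holds with the third alternative
$M=P_{ba}^\T$ added.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:block}, each of $p$ and $q$ is $1$ or irreducible. The
factor condition in Theorem~\ref{thm:main}(iii) therefore says that $q=p$
or $q$ is zero-free. The same lemma describes when $q=p$.
\end{IEEEproof}

\begin{remark}
To recover \cite[Theorem~1]{source}, let $G$ be stable, take a full block
with $\Omega_\omega=\C^m$, and define $H$ by $v=a$, $b=w-G_{wv}a$. Then
$\Gb=(I+\Delta G_{wv})^{-1}\Delta$ runs through all admissible
environments, and
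\[
P_{ba}=0,\quad P_{bu}=G_{wu},\quad P_{ya}=G_{yv},\quad P_{yu}=G_{yu}.
\]
Both alternatives in Theorem~\ref{thm:block} reduce to \eqref{eq:old}.
Parameters that do not give a proper $\Gb$ make no difference, because the
destabilizing parameter in Theorem~\ref{thm:main} is strictly proper. For
unstable $G$, take for $H$ the generator of the Youla parameterization
\cite[Chapter~12]{zhou}. Again $P_{ba}=0$, and $P_{bu}QP_{ya}$ is
$G_{wu}QG_{yv}$ multiplied on each side by a nonsingular coprime factor.
This gives \cite[Theorem~1]{sasahara}.
\end{remark}

In the rest of this section, $G$ is stable and we write
\begin{equation}\label{eq:Mwv}
\begin{split}
Q&=K(I-G_{yu}K)^{-1},\\
M_{wv}&=G_{wv}+G_{wu}QG_{yv}.
\end{split}
\end{equation}
The condition $Q\in\RH$ is necessary whenever the class contains $\Gb=0$.

\begin{proposition}\label{prop:gain}
Let $G$ and $Q$ in \eqref{eq:Mwv} be stable.
\begin{itemize}
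\item[(a)] For $0<\gamma\le\infty$, $K$ is a retrofit controller for
$\{\Gb\in\RH:\|\Gb\|_\infty<\gamma\}$ if and only if
\begin{equation}\label{eq:gain}
G_{wu}QG_{yv}=0\quad\text{or}\quad\|M_{wv}\|_\infty\le1/\gamma .
\end{equation}
\item[(b)] Let $G_{wv}$ be square. Consider the class of $\Gb\in\RH$ with
$\Gb(j\omega)+\Gb(j\omega)^*\prec0$ on $\Rb$, that is, strictly passive
environments in negative feedback. Then $K$ is a retrofit controller for
this class if and only if $G_{wu}QG_{yv}=0$ or
\[
M_{wv}(j\omega)+M_{wv}(j\omega)^*\succeq0\quad\text{for all }\omega\in\Rb .
\]
\end{itemize}
\end{proposition}

\begin{IEEEproof}
(a) Apply Theorem~\ref{thm:block} with $\Gb=\Delta(\theta)$ and
$\Omega_\omega=\{\|Z\|<\gamma\}$. For a complex matrix $S$, the matrix
$I-ZS$ is nonsingular for all $\|Z\|<\gamma$ if and only if
$\|S\|\le1/\gamma$.

(b) Write $\Gb=-\delta I+\Delta(\theta)$, with $\delta>0$ so small that
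$-\delta I$ stabilizes both $G_{wv}$ and $M_{wv}$.
Assumption~\ref{ass} holds, and $K$ gives internal stability for
$\theta=0$. The systems
\[
P_{ba}=(I+\delta G_{wv})^{-1}G_{wv},\quad M=(I+\delta M_{wv})^{-1}M_{wv}
\]
are equal if and only if $M_{wv}=G_{wv}$. Moreover, $q$ is zero-free if
and only if $I-ZS$ is nonsingular for all $S=M_{wv}(j\omega)$ and all $Z$
with $Z+Z^*\prec0$.

If $\xi=ZS\xi\ne0$ for such a $Z$, then $\eta=S\xi\neq0$ and
$\Re(\xi^*S\xi)=\Re(\eta^*Z\eta)<0$. Conversely, suppose that
$\Re(\xi^*S\xi)<0$, and put
\[
\eta=S\xi,\qquad
Z=\frac{\xi\xi^*}{\xi^*\eta}-\Bigl(I-\frac{\eta\eta^*}{\eta^*\eta}\Bigr).
\]
Then $ZS\xi=\xi$ and $Z+Z^*\preceq0$. A null vector of $Z+Z^*$ is parallel
to $\eta$ and orthogonal to $\xi$, so it is zero. Thus $Z+Z^*\prec0$, and
Theorem~\ref{thm:block} gives the claim.
\end{IEEEproof}

In both cases, the Youla parameters of the retrofit controllers form the
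union of a subspace and a convex set. One might hope to gain more freedom
by also bounding the order of the environment. The next result, proved in
Appendix~\ref{app:order}, rules this out for the gain-bounded class and
for the unrestricted class, except for very low orders.

\begin{proposition}\label{prop:order}
Let $G$ and $Q$ in \eqref{eq:Mwv} be stable.
\begin{itemize}
\item[(a)] If \eqref{eq:gain} fails, there is a stable admissible $\Gb$ of
order at most four with $\|\Gb\|_\infty<\gamma$ for which the entire
system has a pole with positive real part.
\item[(b)] If \eqref{eq:old} fails, there is a possibly unstable
admissible $\Gb$ of order at most two for which the entire system has a
pole with positive real part.
\end{itemize}
Both environments can be chosen strictly proper.
\end{proposition}

\section{Analysis for Multiple Designers}\label{sec:multi}

Consider stable subsystems $G_1,\dots,G_N$, subcontrollers $u_i=K_iy_i$,
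and the interaction $v_i=\sum_kL_{ik}w_k$. Let $Q_i$ be the Youla
parameter of $K_i$ for $G_{y_iu_i}$, and put
\[
T_i=G_{w_iv_i},\qquad M_i=T_i+G_{w_iu_i}Q_iG_{y_iv_i}.
\]
We write $\bm L=[L_{ik}]$, $\bm K=\diag(K_i)$, $\bm T=\diag(T_i)$ and
$\bm M=\diag(M_i)$.

Let $\Gamma$ be a known directed graph on $\{1,\dots,N\}$, possibly with
self-loops. We consider two classes of interactions.
\begin{itemize}
\item $\mathcal L(\Gamma)$ consists of all proper, possibly unstable
$\bm L$ with $L_{ik}=0$ unless $k\to i$ is an edge.
\item $\mathcal L(\Gamma,\gamma)$ consists of the stable
$\bm L\in\mathcal L(\Gamma)$ with $\|L_{ik}\|_\infty<\gamma_{ik}$ on each
edge, where $0<\gamma_{ik}<\infty$. We set $\gamma_{ik}=0$ for non-edges.
\end{itemize}

A \emph{cycle} means a simple directed cycle, and self-loops count as
cycles. For $\bm S=\diag(S_i)$, delete from $\Gamma$ the vertices with
$S_i=0$. The strongly connected components of the remaining graph that
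contain a cycle are called the \emph{components of $\bm S$}.

Let $Z=[Z_{ik}]$ have distinct indeterminates in the blocks given by the
edges, and zeros elsewhere. For a vertex set $\mathcal C$, put
$f_{\mathcal C}^{\bm S}=\det(I-Z_{\mathcal C}\bm S_{\mathcal C})$, where
the subscript restricts to $\mathcal C$. Removing the zero block columns
of $Z\bm S$ and passing to block triangular form gives
\begin{equation}\label{eq:prod}
\det(I-Z\bm S)=\prod_{\mathcal C\text{ a component of }\bm S}
f_{\mathcal C}^{\bm S}.
\end{equation}
The following lemma is proved in Appendix~\ref{app:graph}.

\begin{lemma}\label{lem:graph}
Let $\bm S$ and $\bm S'$ be block diagonal matrices over $\R(s)$ with the
same block sizes.
\begin{itemize}
\item[(a)] If $\mathcal C$ is a component of $\bm S$, then
$f_{\mathcal C}^{\bm S}$ is irreducible and depends on $Z_{ik}$ for every
edge $k\to i$ in $\mathcal C$.
\item[(b)] For any vertex set $\mathcal C$, we have
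$f_{\mathcal C}^{\bm S}=f_{\mathcal C}^{\bm S'}$ if and only if the
Kronecker products $\bigotimes_{i\in\sigma}S_i$ and
$\bigotimes_{i\in\sigma}S_i'$ agree for every cycle $\sigma$ in
$\mathcal C$.
\end{itemize}
\end{lemma}

We call a cycle $\sigma$ \emph{invariant} if
\begin{equation}\label{eq:cycle}
\bigotimes_{i\in\sigma}M_i=\bigotimes_{i\in\sigma}T_i .
\end{equation}
If no $T_i$ on $\sigma$ is zero, this means that $M_i=c_iT_i$ with scalars
$c_i\in\R(s)$ whose product along $\sigma$ is one.

\begin{theorem}\label{thm:net}
Let $G_1,\dots,G_N$ be stable.
\begin{itemize}
\item[(a)] $\bm K$ is a retrofit controller for
$\mathcal L(\Gamma,\gamma)$ if and only if all $Q_i$ are stable and every
component $\mathcal C$ of $\bm M$ satisfies at least one of the following.
\begin{itemize}
\item[(I)] $\mathcal C$ is a component of $\bm T$, and all cycles in
$\mathcal C$ are invariant.
\item[(II)] For all $\omega\in\Rb$,
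\[
\rho\Bigl(\bigl[\gamma_{ik}\|M_k(j\omega)\|\bigr]_{i,k\in\mathcal C}\Bigr)\le1 .
\]
\end{itemize}
\item[(b)] $\bm K$ is a retrofit controller for $\mathcal L(\Gamma)$ if
and only if all $Q_i$ are stable and every cycle of $\Gamma$ is invariant.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Apply Theorem~\ref{thm:main} to the stacked subsystems with
$\Delta(\theta)=\bm L$. Then $p=\det(I-Z\bm T)$ and $q=\det(I-Z\bm M)$. By
\eqref{eq:prod} and Lemma~\ref{lem:graph}(a), the irreducible factors of
$q$ are the polynomials $f_{\mathcal C}^{\bm M}$. Such a factor divides
$p$ if and only if it equals $f_{\mathcal C'}^{\bm T}$ for a component
$\mathcal C'$ of $\bm T$. The two then depend on the same edges, so
$\mathcal C'=\mathcal C$. By Lemma~\ref{lem:graph}(b), divisibility is
therefore equivalent to (I).

It remains to show that $f_{\mathcal C}^{\bm M}$ is zero-free if and only
if (II) holds. This is the test of \cite{karow}, whose short proof we
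include. Fix $\omega$, and let $R$ be the nonnegative matrix in (II).
Suppose that $\xi=Z_{\mathcal C}\bm M_{\mathcal C}(j\omega)\xi\ne0$ with
$\|Z_{ik}\|<\gamma_{ik}$ on the edges. The vector $\pi=(\|\xi_i\|)_i$
satisfies $\pi\le tR\pi$ for some $0<t<1$, so $\rho(R)>1$. Conversely, let
$\rho(R)>1$, and let $\pi\ge0$ be an eigenvector for $\rho(R)$. Choose
unit vectors with $M_k(j\omega)\xi_k=\|M_k(j\omega)\|\eta_k$, and put
$Z_{ik}=\gamma_{ik}\xi_i\eta_k^*/\rho(R)$. These blocks satisfy the
bounds, and $Z_{\mathcal C}\bm M_{\mathcal C}(j\omega)$ fixes the nonzero
vector $(\pi_i\xi_i)_i$.

(b) Let $A_L$ be the state matrix of a minimal realization of $\bm L$. The
loop of $\bm L$ and a stable system $\bm S$ is internally stable if and
only if $\det(I-\bm L\bm S)$ is nonzero at infinity and
\begin{equation}\label{eq:char}
\det(sI-A_L)\det\bigl(I-\bm L(s)\bm S(s)\bigr)
\end{equation}
has no zero in the closed right half-plane. If all cycles are invariant,
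Lemma~\ref{lem:graph}(b) gives $\det(I-\bm L\bm M)=\det(I-\bm L\bm T)$.
This proves sufficiency.

For necessity, apply Theorem~\ref{thm:main} with $\Omega_\omega=\C^m$ to
the stable members of $\mathcal L(\Gamma)$. It shows that all $Q_i$ are
stable and that every component of $\bm M$ satisfies (I). Hence a cycle on
which no $M_i$ is zero is invariant. A cycle on which some $M_i$ and some
$T_k$ are zero is also invariant.

We must exclude a cycle $\sigma$ on which some $M_i$ is zero and no $T_k$
is zero. For $k\in\sigma$, choose coordinate vectors with
$t_k=\eta_k^\T T_k\xi_k\ne0$, and let $t=\prod_{k\in\sigma}t_k$. Choose
$s_0>0$ with $t(s_0)\ne0$, and put
\[
r(s)=-\frac{s_0+1}{t(s_0)(s+1)},\qquad \ell=\frac{r}{1+rt}.
\]
Then $\ell$ stabilizes $t$, since its Youla parameter $r$ is stable, and
$\ell$ has a pole at $s_0$. Set $L_{ik}=\xi_i\eta_k^\T$ on the edges of
$\sigma$, multiply one of these blocks by $\ell$, and set all other blocks
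to zero. Then $\det(I-\bm L\bm T)=1-\ell t$ and $\det(I-\bm L\bm M)=1$. By
\eqref{eq:char}, $\bm L$ is admissible, whereas the entire system has a
pole at $s_0$.
\end{IEEEproof}

A self-loop at $i$ is invariant exactly when $K_i$ satisfies
\eqref{eq:old}. Thus part (b) contains \cite[Theorem~3]{source}. On other
graphs, designers who coordinate may be able to exchange scalar factors
along cycles. The next result settles the case of designers who act
independently and may switch their controllers off.

\begin{proposition}\label{prop:mod}
Let all $G_i$ be stable with $T_i\ne0$, and let
$\mathcal M_1,\dots,\mathcal M_N$ be sets of subcontrollers that contain
zero. Every tuple in $\mathcal M_1\times\dots\times\mathcal M_N$ is a
retrofit controller for $\mathcal L(\Gamma)$ if and only if each
$K_i\in\mathcal M_i$ has $Q_i\in\RH$ and, when $i$ lies on a cycle,
$G_{w_iu_i}Q_iG_{y_iv_i}=0$.
\end{proposition}

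\begin{IEEEproof}
Sufficiency follows from Theorem~\ref{thm:net}(b). For necessity, switch
off all controllers except $K_i$. In \eqref{eq:cycle} for a cycle through
$i$, the other factors are then equal and nonzero, so $M_i=T_i$.
\end{IEEEproof}

For such designers, knowledge of the graph alone therefore gives no
relaxation of \eqref{eq:old} on a cycle. Gain bounds can give one, through
condition (II).

\section{Demonstration by Examples}\label{sec:ex}

In each example below, \eqref{eq:old} admits only the zero controller.

\subsection{Gain-Bounded and Passive Environments}

For \eqref{eq:ex} with $\kappa\ge0$, we have $M_{wv}=1/(s+1+\kappa)$. Let
$1<\gamma<\infty$. By Proposition~\ref{prop:gain}(a), the controller is
safe for the gain-bounded class exactly when
\[
\kappa=0\quad\text{or}\quad\kappa\ge\gamma-1 .
\]
Every intermediate amount of damping destabilizes some working network,
whose environment has order at most four. For $\kappa>\gamma-1$, the map
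from $d$ to $w$ is $1/(s+1+\kappa-\Gb)$, and its gain is at most
$1/(1+\kappa-\gamma)$ over the whole class. For $\kappa=0$, this gain is
unbounded over the admissible environments, as the constants
$\Gb\uparrow1$ show. For the passive class, every $\kappa\ge0$ is safe by
Proposition~\ref{prop:gain}(b).

\subsection{Reciprocal Environments}

Let $\dot x=Ax+v+u$ and $w=y=x$, with $A$ Hurwitz and not symmetric. The
controller $K=A^\T-A$ gives $M_{wv}=G_{wv}^\T$. By
Theorem~\ref{thm:block}, it is a retrofit controller for all stable
symmetric environments, with no bound on their gain.

\subsection{A Loop of Two Subsystems}

Let $\Gamma$ have only the edges $1\to2$ and $2\to1$, and let
\[
\dot x_1=-x_1+v_1+u_1+d_1,\quad \dot x_2=-3x_2+v_2+u_2+d_2,
\]
with $w_i=y_i=x_i$. The gains $K_1=-2$ and $K_2=2$ exchange the two poles,
so $M_1M_2=T_1T_2$. By Theorem~\ref{thm:net}(b), the pair is safe for all
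admissible links, although neither controller is safe alone. For all such
links, the map from $d_1$ to $w_1$ is multiplied by $(s+1)/(s+3)$, and the
map from $d_2$ to $w_2$ by its inverse. The designers can thus move
disturbance attenuation from one subsystem to the other without a model of
the links.

\section{Concluding Remarks}\label{sec:con}

Under Assumption~\ref{ass}, a nominally stabilizing controller is a
retrofit controller exactly when each irreducible factor of its
characteristic determinant is inherited from the preexisting system or is
zero-free. This contains the known characterization and shows how far
prior knowledge relaxes it.

The result has three limits. First, the unknown parameters must be
dynamic. If the environment of \eqref{eq:ex} is known to be a real
constant, every $\kappa>0$ preserves stability, so real parametric
uncertainty needs a different criterion. Second, for a general structure,
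zero-freeness is a test of structured singular value type, and we claim no
efficient algorithm for it. Third, we have considered only linear
time-invariant systems. It would be interesting to know what replaces the
factorization for structured time-varying environments.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $\theta=0$ is admissible, (i) implies $Q\in\RH$. We therefore assume
$Q\in\RH$ throughout.

\subsection{Sufficiency}

Suppose that (iii) holds. By Lemma~\ref{lem:gauss}, all factorizations can
be evaluated at $s=j\omega$, so (ii) follows at once. To prove (i), let
$\theta$ be admissible and let $f$ be an irreducible factor of $q$. It
suffices to show that $f(s,\theta(s))$ is a unit.

If $p=fg$, then $f(s,\theta(s))$ and $g(s,\theta(s))$ lie in $\RH$ by
Lemma~\ref{lem:gauss}. Their product is a unit, so each is a unit.

If $f$ is zero-free, then $f(s,\vartheta(s))$ has no zero on $j\Rb$ for
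any $\vartheta\in\Theta$. By Rouch\'e's theorem, its number of zeros in
the open right half-plane is locally constant in $\vartheta$. This number
is zero for $\vartheta=0$, and $\Theta$ is connected. Hence
$f(s,\theta(s))$ is a unit.

\subsection{Two Lemmas}

\begin{lemma}\label{lem:point}
If (iii) fails, there are $\omega_0\in\R\setminus\{0\}$ and
$\hat z\in\Omega_{\omega_0}$ with $q(j\omega_0,\hat z)=0$ and
$p(j\omega_0,\hat z)\ne0$.
\end{lemma}

\begin{IEEEproof}
Let $f$ be an irreducible factor of $q$ that does not divide $p$ and
vanishes at $(\omega^\star,z^\star)\in\Omega$. The polynomial
$f(j\omega^\star,\cdot)$ has constant term $1$, so it does not vanish on
all of $z^\star+\R^m$. After a real linear change of coordinates, we may
write $z=(z_1,z')$ and assume that
$f(j\omega^\star,\cdot,z^{\star\prime})$ is not identically zero. It has a
root, so $f$ has positive degree in $z_1$.

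By Gauss's lemma, $f$ and $p$ are coprime as polynomials in $z_1$ over the
field $\R(s,z')$. Clearing denominators in a B\'ezout identity gives
\begin{equation}\label{eq:bez}
g_1f+g_2p=h,\qquad g_1,g_2\in\RH[z],
\end{equation}
with a nonzero $h\in\RH[z']$. The polynomial $h(j\omega,\cdot)$ is nonzero
for all but finitely many $\omega$. So there are
$(\omega_n,z_n')\to(\omega^\star,z^{\star\prime})$ with
$\omega_n\in\R\setminus\{0\}$ and $h(j\omega_n,z_n')\ne0$.

By Hurwitz's theorem, $f(j\omega_n,\cdot,z_n')$ has roots
$z_{1,n}\to z_1^\star$. For large $n$, the point
$(\omega_n,z_{1,n},z_n')$ lies in the open set $\Omega$. There $q$
vanishes, and $p$ does not by \eqref{eq:bez}.
\end{IEEEproof}

Define
\[
\begin{split}
\D&=\{\lambda\in\C:|\lambda-\tfrac12|\le\tfrac12\},\\
W_\omega&=\{z\in\Omega_\omega:p(j\omega,z)\ne0\}.
\end{split}
\]
The function $\zeta\mapsto1/(1+\zeta)$ maps the closed right half-plane,
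with infinity, onto $\D$. It maps the open half-plane onto the interior of
$\D$.

\begin{lemma}\label{lem:res}
Let $\theta$ be admissible, and let $\omega_0\in\R\setminus\{0\}$ and
$c\in\C^m$ satisfy $\theta(j\omega_0)+\D c\subset W_{\omega_0}$. For
$\epsilon>0$, put
\begin{equation}\label{eq:res}
\theta_\epsilon(s)=\theta(s)+\frac{\epsilon c}{s-j\omega_0+\epsilon}
+\frac{\epsilon\bar c}{s+j\omega_0+\epsilon}.
\end{equation}
\begin{itemize}
\item[(a)] As $\epsilon\to0$, we have
$\theta_\epsilon(j\omega_0+\epsilon\zeta)\to\theta(j\omega_0)+c/(1+\zeta)$,
uniformly on compact subsets of $\{\Re\zeta\ge0\}$.
\item[(b)] $\theta_\epsilon$ is admissible for all small $\epsilon$.
\item[(c)] Suppose that
$\lambda\mapsto q(j\omega_0,\theta(j\omega_0)+\lambda c)$ has an isolated
zero in the interior of $\D$. Then $q(s,\theta_\epsilon(s))$ has a zero
with $\Re s>0$ for all small $\epsilon$.
\end{itemize}
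\end{lemma}

\begin{IEEEproof}
The function $\theta_\epsilon$ is real rational and stable. Part (a)
follows by substitution, since $\omega_0\ne0$.

Suppose that (b) fails along a sequence $\epsilon_n\to0$. Then there are
points $s_n$ in the closed right half-plane, with infinity, such that
either $p(s_n,\theta_{\epsilon_n}(s_n))=0$, or $s_n=j\omega_n$ and
$(\omega_n,\theta_{\epsilon_n}(s_n))\notin\Omega$. The numbers
\[
\lambda_n^\pm=\frac{\epsilon_n}{s_n\mp j\omega_0+\epsilon_n}
\]
lie in $\D$. Passing to a subsequence, we may assume that the same
alternative holds for all $n$, that $s_n\to s^\star$, and that
$\lambda_n^\pm\to\lambda^\pm\in\D$. Then $\theta_{\epsilon_n}(s_n)$ tends
to
\[
z^\star=\theta(s^\star)+\lambda^+c+\lambda^-\bar c ,
\]
and $\lambda^\pm=0$ unless $s^\star=\pm j\omega_0$.

If $s^\star\ne\pm j\omega_0$, then $z^\star=\theta(s^\star)$. If
$s^\star=j\omega_0$, then $z^\star\in W_{\omega_0}$ by hypothesis. If
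$s^\star=-j\omega_0$, then $z^\star\in W_{-\omega_0}$ by conjugation. In
all cases $p(s^\star,z^\star)\ne0$, and
$(\omega^\star,z^\star)\in\Omega$ whenever $s^\star=j\omega^\star$. Since
$p$ is continuous and $\Omega$ is open, both alternatives are impossible
for large $n$. This proves (b).

By (a), the analytic functions
$q(j\omega_0+\epsilon\zeta,\theta_\epsilon(j\omega_0+\epsilon\zeta))$ of
$\zeta$ converge locally uniformly on $\Re\zeta>0$ to
$q(j\omega_0,\theta(j\omega_0)+c/(1+\zeta))$. Under the hypothesis of (c),
the limit has an isolated zero there. Hurwitz's theorem gives (c).
\end{IEEEproof}

\subsection{Necessity}

Suppose that (iii) fails, and take $\omega_0$ and $\hat z$ from
Lemma~\ref{lem:point}. Then (ii) fails. We construct a destabilizing
admissible parameter.

The set $W=W_{\omega_0}$ is a connected open subset of $\C^m$ with the
zeros of a nonzero polynomial removed. It is therefore open and connected
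\cite[Chapter~I]{gunning}. It contains $0$ and $\hat z$. Let $V$ be the
closure in $W$ of
\[
\{\theta(j\omega_0):\theta\text{ is admissible and strictly proper}\}.
\]
Then $0\in V$, and we claim that $V$ is open.

Let $z\in V$, and choose $\delta>0$ such that the open ball $B(z,3\delta)$
lies in $W$. Take a strictly proper admissible $\theta$ with
$\theta(j\omega_0)\in B(z,\delta)$. For any $\tilde z\in B(z,\delta)$, put
$c=\tilde z-\theta(j\omega_0)$. Since $\|c\|<2\delta$, we have
$\theta(j\omega_0)+\D c\subset B(z,3\delta)$. By
Lemma~\ref{lem:res}(a) and (b), $\theta_\epsilon$ is admissible for small
$\epsilon$ and $\theta_\epsilon(j\omega_0)\to\tilde z$. It is also
strictly proper, so $\tilde z\in V$. Thus $V$ is open, and connectedness
gives $V=W$.

Now take a ball $B(\hat z,\delta)\subset W$. The set on which
$q(j\omega_0,\cdot)\ne0$ is open and dense. Since $V=W$, there is a
strictly proper admissible $\theta$ such that $z^0=\theta(j\omega_0)$ lies
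in this ball and $q(j\omega_0,z^0)\ne0$. Put $c=2(\hat z-z^0)$. For
$\lambda\in\D$,
\[
z^0+\lambda c=\hat z+(2\lambda-1)(\hat z-z^0)\in B(\hat z,\delta).
\]
The polynomial $q(j\omega_0,z^0+\lambda c)$ vanishes at $\lambda=1/2$ but
not at $\lambda=0$. By Lemma~\ref{lem:res}(b) and (c), some strictly
proper $\theta_\epsilon$ is admissible and gives the entire system a pole
with positive real part. Hence (i) fails, and the last assertion of the
theorem holds.

\section{Proof of Proposition~\ref{prop:order}}\label{app:order}

\subsection{Order Four}

We use the class in Proposition~\ref{prop:gain}(a), identifying $\theta$
with $\Gb$. If $\gamma=\infty$, replace it by a finite value for which
\eqref{eq:gain} still fails. The matrices $M_{wv}(j\omega)$ and
$G_{wv}(j\omega)$ differ for all but finitely many $\omega$. We can thus
choose $\omega_0\in(0,\infty)$ and unit vectors $\xi,\eta$ such that
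\[
\mu=\eta^*M_{wv}(j\omega_0)\xi,\qquad \nu=\eta^*G_{wv}(j\omega_0)\xi
\]
satisfy $|\mu|>1/\gamma$ and $\mu\ne\nu$. On the line
$Z=\lambda\xi\eta^*$ at frequency $\omega_0$, we have $p=1-\lambda\nu$ and
$q=1-\lambda\mu$. The gain bound reads
$\lambda\in U=\{|\lambda|<\gamma\}$. Let $\lambda_0=1/\nu$ if this point
exists and lies in $U$. Otherwise, let $\lambda_0$ be any point of
$U\setminus\{0,1/\mu\}$.

We first find closed discs $D_1,D_2\subset U\setminus\{\lambda_0\}$ with a
common boundary point $\lambda_1\ne0$, such that $0\in\partial D_1$ and
$1/\mu$ is interior to $D_2$. Map $U$ onto the unit disc by a M\"obius
transformation that sends $\lambda_0$ to $0$. Let $\alpha,\beta\ne0$ be
the images of $0$ and $1/\mu$. Choose a small $t>0$ such that
$\beta'=(1+t+jt)\beta$ lies in the unit disc and $\beta'/\alpha\notin\R$.
There are arbitrarily small $e\in\C$ with
\[
\Re(e\bar\alpha)>0,\qquad\Re(e\overline{\beta'})>0 .
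\]
These inequalities say that the closed discs with diameters $[e,\alpha]$
and $[e,\beta']$ avoid $0$. For small $e$, both discs lie in the unit disc
and $e\ne\alpha$. The second contains $\beta$ in its interior, because
\[
\Re\bigl((e-\beta)\overline{(\beta'-\beta)}\bigr)\to-t|\beta|^2<0
\quad\text{as }e\to0 .
\]
The preimages of these discs and of $e$ are the required $D_1$, $D_2$ and
$\lambda_1$.

Write $D_1=c_1\D$, $D_2=\lambda_1+c_2\D$ and $\lambda_1=c_1/(1+j\tau)$
with $\tau\in\R$. Apply Lemma~\ref{lem:res} to $\theta=0$ and
$c=c_1\xi\eta^*$. For small $\epsilon$, this gives an admissible
$\theta_\epsilon$. With $\omega_1=\omega_0+\epsilon\tau$, we have
$\omega_1\to\omega_0$ and
$\theta_\epsilon(j\omega_1)\to\lambda_1\xi\eta^*$ as $\epsilon\to0$.

By compactness of $D_2$, the disc
$\theta_\epsilon(j\omega_1)+\D c_2\xi\eta^*$ lies in $W_{\omega_1}$ for
small $\epsilon$. By Hurwitz's theorem, the restriction of
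$q(j\omega_1,\cdot)$ to this disc has an isolated interior zero for small
$\epsilon$. Fix such an $\epsilon$, and apply
Lemma~\ref{lem:res}(b) and (c) to $\theta_\epsilon$, $\omega_1$ and
$c_2\xi\eta^*$. The result is a stable, strictly proper, admissible
environment in the class that gives the entire system a pole with positive
real part. It is a sum of four simple fractions with rank-one residues, so
its order is at most four.

\subsection{Order Two}

Since $M_{wv}\ne G_{wv}$, we can choose $\omega_0>0$, $\xi$ and $\eta$
such that $\Re\mu>\Re\nu$, with $\mu,\nu$ defined as above. Choose
$\alpha\in\R$ with $\alpha+\Re\nu<0<\alpha+\Re\mu$, and put
\[
\Gb_\epsilon(s)=\frac{\epsilon\,\xi\eta^*}{s-j\omega_0-\epsilon\alpha}
+\frac{\epsilon\,\overline{\xi\eta^*}}{s+j\omega_0-\epsilon\alpha}.
\]
This system is real, strictly proper and of order two. Connect its modal
realization, with the factor $\epsilon$ in the output matrix, to a stable
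system $S$. At $\epsilon=0$, the loop has the simple poles
$\pm j\omega_0$, and all its other poles are stable. For small $\epsilon$,
the poles near $\pm j\omega_0$ are the zeros of the determinant of
\[
\begin{bmatrix}s-j\omega_0-\epsilon\alpha&0\\
0&s+j\omega_0-\epsilon\alpha\end{bmatrix}
-\epsilon\begin{bmatrix}\eta^*\\ \bar\eta^*\end{bmatrix}
S(s)\begin{bmatrix}\xi&\bar\xi\end{bmatrix}.
\]
By the implicit function theorem, they are
\[
j\omega_0+\epsilon\bigl(\alpha+\eta^*S(j\omega_0)\xi\bigr)+O(\epsilon^2)
\]
and its conjugate. For small $\epsilon>0$, their real part is negative
when $S=G_{wv}$ and positive when $S=M_{wv}$. This proves (b).

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

Let $\sigma$ be a cycle in $\mathcal C$. Put $Z_{ik}=\xi_i\eta_k^\T$ on
its edges, for arbitrary real vectors $\xi_i,\eta_k$, and set the other
blocks to zero. Then
\begin{equation}\label{eq:one}
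f_{\mathcal C}^{\bm S}=1-\prod_{k\in\sigma}\eta_k^\T S_k\xi_k .
\end{equation}

(a) Every edge of the component $\mathcal C$ lies on a cycle in
$\mathcal C$. The product in \eqref{eq:one} can be made nonzero, whereas
setting the block of that edge to zero gives the value $1$. So
$f_{\mathcal C}^{\bm S}$ depends on every edge.

For irreducibility, write $S_i=U_i\diag(I_{r_i},0)V_i$, where $r_i\ge1$
and $U_i,V_i$ are invertible over $\R(s)$. The invertible linear change of
variables $Z_{ik}'=V_iZ_{ik}U_k$ turns $f_{\mathcal C}^{\bm S}$ into
$f=\det(I-X)$. Here $X$ consists of the leading $r_i\times r_k$ corners of
the blocks $Z_{ik}'$. The nonzero entries of $X$ are distinct
indeterminates. They label the edges of the graph obtained by replacing
each vertex $i$ with $r_i$ copies, and this graph is again strongly
connected.

Suppose that $f=gh$, where $g$ and $h$ have constant term $1$. Keeping
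only the variables $x_1,\dots,x_n$ of one cycle reduces $f$ to
$1-x_1\cdots x_n$. Thus every variable of $X$ occurs in $f$. Its degree is
one, so it occurs in exactly one of $g$ and $h$. We make two observations.
\begin{itemize}
\item The variables of one row belong to the same factor. Indeed, $f$ is
affine in each row, so $\partial^2f/\partial x\partial x'=0$ for two such
variables. If $x$ occurred in $g$ and $x'$ in $h$, this derivative would
be $(\partial g/\partial x)(\partial h/\partial x')\ne0$.
\item The variables of one cycle belong to the same factor. Otherwise,
consider the restricted identity $1-x_1\cdots x_n=\tilde g\tilde h$.
Setting the variables of $g$ to zero gives $\tilde h=1$, and likewise
$\tilde g=1$, which is impossible.
\end{itemize}
A row holds the edges entering one vertex, so the first observation
assigns each vertex to one factor. An edge $k\to i$ lies on a cycle
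together with an edge entering $k$. By the second observation, $k$ and $i$
are assigned to the same factor. Strong connectivity now puts all
variables in one factor, and the other factor is $1$.

(b) Taking coordinate vectors in \eqref{eq:one} recovers every entry of
$\bigotimes_{i\in\sigma}S_i$ from $f_{\mathcal C}^{\bm S}$. This proves
necessity. For sufficiency, use the formal power series identity
\[
\log f_{\mathcal C}^{\bm S}
=-\sum_{n\ge1}\frac1n\tr\bigl((Z_{\mathcal C}\bm S_{\mathcal C})^n\bigr).
\]
Each term in the expansion of a trace belongs to a closed walk in
$\mathcal C$. It is a monomial in $Z$ multiplied by one entry of $S_i$ for
each visit of the walk to a vertex $i$. The visits of a closed walk can be
partitioned into cycles. Hence the coefficient of the monomial is a
product of entries of the matrices $\bigotimes_{i\in\sigma}S_i$. If these
matrices agree for $\bm S$ and $\bm S'$, then so do the two series, and
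$f_{\mathcal C}^{\bm S}=f_{\mathcal C}^{\bm S'}$.

\end{document}
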